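# A Short Proof of the Parametric Condition for Complex-Frequency Synchronization of Converter-Based Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—He, Häberle, and Dörfler proved that the linear fast dynamics of converters under dispatchable virtual oscillator control (dVOC) achieve complex-frequency synchronization from almost every initial state. They assume a strictly dominant eigenvalue, bounds on the phase and amplitude spread of the synchronous state, and a bound on the power references in terms of a positive algebraic connectivity. We give a short, self-contained proof under these hypotheses. After rescaling, the dominant eigenvector is entrywise close to the all-ones vector, and one application of the Cauchy–Schwarz inequality then bounds all other modes. No Lyapunov function or earlier dVOC lemma is needed. The argument also yields a larger constant in the bound on the power references.

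**Index Terms**—Algebraic connectivity, complex droop control, complex frequency, complex symmetric matrices, synchronization.

## I. Introduction

An AC grid can operate only if its sources agree on a frequency. When the sources are converters, voltage amplitudes may move as quickly as phase angles, and the two must be analyzed together. The complex frequency $\dot v/v$ of a complex voltage $v$ records both motions [1].

For dVOC, almost global stability was first established with consistent setpoints and a uniform resistance-to-inductance ratio [2], [3]. He, Häberle, and Dörfler [4] removed both restrictions for the linear fast part of the dynamics. Their main result, [4, Th. 2], gives a parametric condition under which the complex frequencies converge to a common value for almost all initial states, while the non-dominant modes decay. The nonlinear analysis in [5] quotes this theorem and builds on it.

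The only proof known to us is the original one, which adapts the method of [2], [3]. It differentiates the squared distance to the dominant eigenspace and estimates the derivative using two orthogonal projectors. This leads to a double sum of cosines of phase differences, which is bounded by reference to the proof of [3, Lemma 2]. The location of the eigenvalues is then inferred from the behavior of the trajectories.

In this paper, we bound the eigenvalues directly. By symmetry of the system matrix, the dominant eigenvector $\phi$ and any non-dominant eigenvector $w$ satisfy $\phi^{\mathsf T}w=0$. Hence
$$\mathbf 1^{\mathsf T}w=(\mathbf 1-\phi)^{\mathsf T}w,$$
and a suitable scaling of $\phi$ makes each entry of $\mathbf 1-\phi$ small. Thus $w$ has a small average, and the network damps such vectors.

The individual tools are classical. As in [4], we use the Hermitian part of the system matrix, the Rayleigh bound for a Laplacian, and the modal expansion of a linear system. Enclosing the entries of a vector in a disk is a standard device for reverse Cauchy–Schwarz inequalities of Pólya–Szegő and Kantorovich type [6], [7]. Our contribution is to combine this device with $\phi^{\mathsf T}w=0$, which replaces the Lyapunov argument and its supporting estimates by two one-line inequalities.

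*Notation:* We write $j$ for the imaginary unit and $\mathbf 1$ for the all-ones vector. The superscripts $\mathsf T$ and $\mathsf H$ indicate the transpose and the conjugate transpose, $\Re$ and $\Im$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. Arguments of complex numbers lie in $(-\pi,\pi]$. Unlike in [4], complex quantities are not underlined.

## II. System Description and Problem Statement

We use the model and the standing assumptions of [4].

*1) Power Network:* There are $N\ge2$ converters, coupled by an admittance matrix $Y\in\mathbb C^{N\times N}$ with $Y^{\mathsf T}=Y$ and $Y\mathbf 1=0$. For the controller's rotation angle $\varphi\in[0,\pi/2]$, write $e^{j\varphi}Y=G+jB$ with $G$ and $B$ real. The algebraic connectivity $\mu$ is the second smallest eigenvalue of $G$, and we assume $\mu>0$. Since $G$ is symmetric and $G\mathbf 1=0$, the spectral theorem gives
$$x^{\mathsf H}Gx\ \ge\ \mu\Bigl(\|x\|^2-\tfrac1N|\mathbf 1^{\mathsf T}x|^2\Bigr)\ \ge\ 0,\qquad x\in\mathbb C^N. \tag{1}$$

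*2) Fast dVOC Dynamics:* The complex voltages $v(t)\in\mathbb C^N$, with $v(0)=v_0$, obey
$$\dot v=Av,\qquad A:=j\omega_0I+\eta e^{j\varphi}\bigl(\operatorname{diag}(\bar\varsigma^{\ast})-Y\bigr). \tag{2}$$
Here $\omega_0\in\mathbb R$ is the nominal frequency, $\eta>0$ is a gain, and $\bar\varsigma^{\ast}\in\mathbb C^N$ collects the power references. As in [4], the eigenvalues of $A$, listed with algebraic multiplicity, are assumed to satisfy
$$\Re\lambda_1>\Re\lambda_2\ge\dots\ge\Re\lambda_N. \tag{3}$$
Let $\phi$ be an eigenvector for $\lambda_1$. Because $A^{\mathsf T}=A$, we also have $\phi^{\mathsf T}A=\lambda_1\phi^{\mathsf T}$.

Put $d:=\max_k\Re(e^{j\varphi}\bar\varsigma^{\ast}_k)$. The Hermitian part of $A$ is $\eta\bigl(\operatorname{diag}\Re(e^{j\varphi}\bar\varsigma^{\ast})-G\bigr)$, so (1) implies
$$\Re(x^{\mathsf H}Ax)\le\eta\Bigl(d-\mu+\tfrac{\mu}{N}|\mathbf 1^{\mathsf T}x|^2\Bigr)\qquad\text{whenever }\|x\|=1. \tag{4}$$

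*3) Problem Statement:* We seek a bound on $d$ under which the non-dominant modes decay and almost all trajectories synchronize in the following sense.

**Definition 1** (Complex-frequency synchronization [4]). A trajectory synchronizes at $\varpi\in\mathbb C$ if, for every $k$, the voltage $v_k(t)$ is nonzero for all large $t$ and $\dot v_k/v_k\to\varpi$ as $t\to\infty$.

## III. Stability Analysis Methods and Results

### A. Complex-Frequency Synchronization Analysis

**Condition 1** (Parametric condition). There are $\bar\delta\in[0,\pi/2)$ and $\bar\gamma\in(0,1)$ that bound the phase and amplitude spread of the synchronous state $e^{\lambda_1t}\phi$. That is, the entries of $\phi$ are nonzero and
$$|\arg(\phi_k/\phi_l)|\le\bar\delta,\qquad \bigl||\phi_k/\phi_l|-1\bigr|\le\bar\gamma\qquad\text{for all }k,l. \tag{5}$$
In addition, with $c:=\cos(\bar\delta/2)$ and $\epsilon:=\bar\gamma/(2+\bar\gamma)$,
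$$d<\kappa\mu,\qquad \kappa:=c^2(1-\epsilon^2). \tag{6}$$

**Theorem 1.** *Assume $\mu>0$, (3), and Condition 1. Then*
$$\Re\lambda_2\le\eta(d-\kappa\mu)<0.$$
*If $\phi^{\mathsf T}v_0\ne0$, which holds for almost all $v_0$, the solution of (2) synchronizes at $\lambda_1$. If $\phi^{\mathsf T}v_0=0$, it converges to $0$.*

The proof is in the Appendix. Theorem 1 contains [4, Th. 2] at full strength, because both parts of [4, Condition 2] imply their counterparts above.

The first part imposes the phase and amplitude bounds on the synchronous states. For the dominant one this is (5), including $\phi_k\neq0$, which is also how the hypothesis is used in [4] and [5]. We assume nothing about the other modes.

The second part requires $d<\kappa_0\mu$, where
$$\kappa_0:=\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2=c^2(1-\bar\gamma)^2.$$
Since $(1-\bar\gamma)^2<1-\bar\gamma<1-\epsilon^2$, we have $\kappa_0<\kappa$, and (6) follows.

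### B. Voltage Stabilization Analysis

This subsection is not needed for Theorem 1. It shows that the companion result [4, Th. 3] also follows by examining a single eigenvector. The slow dynamics are approximated in [4] by
$$\begin{aligned}\dot u+j\dot\theta&=j\omega_0\mathbf 1+\eta e^{j\varphi}\bigl(\bar\varsigma^{\star}-Y(u+j\theta)\bigr)+\eta\alpha(u^\star-u_f),\\ \tau\dot u_f&=u-u_f.\end{aligned} \tag{7}$$
Here $u,\theta,u_f\in\mathbb R^N$ are the logarithmic amplitudes, the phases, and the filter states. The setpoints $\bar\varsigma^{\star}\in\mathbb C^N$ and $u^\star\in\mathbb R^N$ are constant, and $\alpha,\tau>0$. Let $\theta_0:=\mathbf 1^{\mathsf T}\theta/N$ and $\delta:=\theta-\theta_0\mathbf 1$, so that $\mathbf 1^{\mathsf T}\delta=0$.

**Theorem 2** ([4, Lemma 1 and Th. 3]). *Assume $\mu>0$. In the coordinates $(u,\delta,u_f)$ with $\mathbf 1^{\mathsf T}\delta=0$, the approximate model (7) has a unique equilibrium, which is globally exponentially stable. Every frequency $\dot\theta_k$ converges to $\omega_0+\eta\mathbf 1^{\mathsf T}\Im(e^{j\varphi}\bar\varsigma^{\star})/N$.*

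The proof, also in the Appendix, borrows the weights of the quadratic function in [4]. It needs neither the rank computation nor LaSalle's principle used there.

## IV. Case Studies

*1) Size of the Improvement:* The case study in [5] takes $\bar\delta=\pi/6$ and $\bar\gamma=0.2$. For these values, $\kappa_0\approx0.597$ and $\kappa\approx0.925$.

*2) A Network Attaining the Bound:* Suppose that $\bar\delta>0$, that $\bar\gamma$ is rational, and that $\kappa>1/2$. For such parameters, no larger constant independent of $N$ can replace $\kappa$ in Theorem 1.

Choose $N$ so that $N_\pm:=N(1\mp\epsilon)/2$ are integers, and split the nodes into groups of sizes $N_+$ and $N_-$. For the values above, the groups can have five and six nodes. Define $\phi_k:=c(1\pm\epsilon)e^{\pm j\bar\delta/2}$ on the group of size $N_\pm$. Then (5) holds and $\mathbf 1^{\mathsf T}\phi/N=\kappa$.

Let $y:=1+j\epsilon\cot(\bar\delta/2)$, so that $\Re(y/\phi_k)=1$ for every $k$. Take $\varphi=\pi/2$, and join every pair of nodes by a resistive-inductive line of admittance $-jy/N$. Then $e^{j\varphi}Y=y(I-\mathbf 1\mathbf 1^{\mathsf T}/N)$ and $\mu=1$. Choose the references by
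$$e^{j\varphi}\bar\varsigma^{\ast}_k:=2\kappa-1+y(1-\kappa/\phi_k).$$
Each of these numbers has real part $\kappa$, so $d=\kappa\mu$.

Substitution gives $A\phi=\bigl(j\omega_0+\eta(2\kappa-1)\bigr)\phi$, and this eigenvalue has positive real part. Zero-sum vectors supported on one group give $N-2$ further eigenvalues, each with real part $\eta(\kappa-1)<0$. Since $\Re\operatorname{tr}A=\eta(N\kappa-N+1)$, the remaining eigenvalue has real part $0$.

Thus (3) holds with dominant eigenvector $\phi$, and $\Re\lambda_2=0$. An eigenvector $v_0$ for $\lambda_2$ satisfies $\phi^{\mathsf T}v_0=0$, yet its trajectory does not decay. The decay assertions of Theorem 1 therefore fail at $d=\kappa\mu$, although generic trajectories still synchronize.

## V. Conclusion

The parametric synchronization theorem of [4] follows from a rescaling of the dominant eigenvector, one Cauchy–Schwarz inequality, and the modal expansion. This argument also admits larger power references. Like the original theorem, it concerns the linear fast model and takes strict dominance and the spread bounds (5) as hypotheses.

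## Appendix

**Proof of Theorem 1.**

*Step 1: Rescale $\phi$.* By (5), the phases of the $\phi_k$ lie in an arc of length $\bar\delta$. (Measured from $\phi_1$, they lie in $(-\pi/2,\pi/2)$, so their differences do not wrap around.) The largest modulus is at most $1+\bar\gamma=(1+\epsilon)/(1-\epsilon)$ times the smallest. After multiplying $\phi$ by a nonzero complex number, we may therefore assume
$$|\arg\phi_k|\le\bar\delta/2,\qquad c(1-\epsilon)\le|\phi_k|\le c(1+\epsilon)\qquad\text{for all }k.$$
Then $\Re\phi_k\ge c|\phi_k|$, and so
$$|1-\phi_k|^2\le1-2c|\phi_k|+|\phi_k|^2=1-c^2+(|\phi_k|-c)^2\le1-\kappa. \tag{8}$$

*Step 2: Bound $\lambda_2$.* Let $Aw=\lambda_2w$ with $\|w\|=1$. From $\lambda_1\phi^{\mathsf T}w=\phi^{\mathsf T}Aw=\lambda_2\phi^{\mathsf T}w$ we get $\phi^{\mathsf T}w=0$. The Cauchy–Schwarz inequality and (8) give
$$|\mathbf 1^{\mathsf T}w|^2=|(\mathbf 1-\phi)^{\mathsf T}w|^2\le N(1-\kappa). \tag{9}$$
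Inserting (9) into (4), we obtain $\Re\lambda_2=\Re(w^{\mathsf H}Aw)\le\eta(d-\kappa\mu)<0$.

*Step 3: Read off the trajectories.* Choose $\beta$ with $\Re\lambda_2<\beta<\min\{0,\Re\lambda_1\}$. As $\lambda_1$ is simple, the Jordan form of $A$ gives
$$v(t)=ze^{\lambda_1t}\phi+O(e^{\beta t})\qquad(t\to\infty)$$
for some $z\in\mathbb C$ depending on $v_0$. The quantity $e^{-\lambda_1t}\phi^{\mathsf T}v(t)$ is constant, so letting $t\to\infty$ yields $\phi^{\mathsf T}v_0=z\,\phi^{\mathsf T}\phi$. Taking $v_0$ to be the complex conjugate of $\phi$ shows that $\phi^{\mathsf T}\phi\ne0$. Hence $z=0$ exactly when $\phi^{\mathsf T}v_0=0$, and in that case $v(t)\to0$.

If $z\neq0$, then
$$e^{-\lambda_1t}v\to z\phi,\qquad e^{-\lambda_1t}\dot v=A\,e^{-\lambda_1t}v\to\lambda_1z\phi.$$
Since $z\phi_k\ne0$, each $v_k$ is eventually nonzero and $\dot v_k/v_k\to\lambda_1$. ∎

Given (3), Step 3 uses only $\Re\lambda_2<0$ and $\phi_k\neq0$. It is the modal argument behind [4, Th. 1] and proves that result as well.

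**Proof of Theorem 2.** Since $G$ and $B$ have zero row and column sums, $\dot\theta_0$ equals the stated limit frequency at all times, and $(u,\delta,u_f)$ obeys an autonomous affine system on the subspace $\mathbf 1^{\mathsf T}\delta=0$. A complex eigenvector of its linear part, with eigenvalue $s$, satisfies $\mathbf 1^{\mathsf T}\delta=0$ and
$$su=-\eta(Gu-B\delta+\alpha u_f),\qquad s\delta=-\eta(Bu+G\delta),\qquad \tau su_f=u-u_f.$$
Multiply these equations by $u^{\mathsf H}$, $\delta^{\mathsf H}$, and $\eta\alpha u_f^{\mathsf H}$, respectively, add them, and take real parts. As $B$ is real and symmetric, the cross terms cancel:
$$\Re(s)\bigl(\|u\|^2+\|\delta\|^2+\eta\alpha\tau\|u_f\|^2\bigr)=-\eta\bigl(u^{\mathsf H}Gu+\delta^{\mathsf H}G\delta+\alpha\|u_f\|^2\bigr).$$
If $\Re s\ge0$, then (1) forces $\delta=0$ and $u_f=0$. Hence $u=(1+\tau s)u_f=0$, which is impossible for an eigenvector. All eigenvalues therefore have negative real part, so the affine system has a unique, globally exponentially stable equilibrium. In particular $\dot\delta\to0$, and $\dot\theta_k=\dot\theta_0+\dot\delta_k$ has the stated limit. ∎
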